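\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{xcolor}
\usepackage{tikz}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[bookmarks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\spnewtheorem{requirement}{Requirement}{\bfseries}{\itshape}
\renewenvironment{proof}[1][Proof]{\par\noindent\textit{#1.}\enspace}{\qed\par\medskip}

\begin{document}
\title{On the Cost of Monotone Coverage for Walking Agents in Orthogonal Worlds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Monotone Coverage for Walking Agents}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
CADENCE covers an unknown orthogonal world with $n$ corners and $h$ holes using at most $\frac n2+h-2$ agents, and never loses sight of a point once seen. We show that no bound in $n$ and $h$ exists if what the agents see in transit must also stay covered. In a hole-free world with $12$ corners, no finite team that moves continuously from a given point can complete such a deployment, and $12$ is the least number of corners for which this happens. For steps of length at most $\delta$ in integer worlds of side $M$ with at most $n$ corners, the worst-case number of agents is $\Theta(1+M\ln(1+1/\delta))$ for each fixed $n\ge12$. When $\delta\to0$ in a fixed world, the worst-case coefficient of $\ln(1/\delta)$ is $\Theta(nM)$ for $12\le n\le M$. The lower bounds hold in known hole-free worlds. The upper bounds are attained in unknown worlds with holes.
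\end{abstract}

\section{Introduction}

A mobile ad hoc network (MANET) sent into a damaged building or a mine must spread out from its entrance until every point is in sight of an agent. It has to stay connected as it spreads, and a user who has been reached should never be dropped. Meriaux et al.~\cite{meriaux25} formalize this task as the \emph{Partially Observable Cooperative Guard Art Gallery Problem} (POCGAGP). Their CADENCE algorithms place agents on visible $270^\circ$ corners, and are proved in~\cite{meriaux26} to use at most $\frac n2+h-2$ agents in an orthogonal world with $n$ corners and $h$ holes. Bounds of the same kind are known for connected deployment in general polygons~\cite{augustine,obermeyer}, and $\frac n2-2$ connected guards is tight for known orthogonal polygons without holes~\cite{hernandez,pinciu}. All of these bounds depend only on $n$ and $h$.

In the analysis of CADENCE, an agent reaches its corner in a single time step. Physical agents walk, as do those in the experiments of~\cite{meriaux26}, and they see things on the way. The original formulation~\cite{meriaux25} asks for coverage to be maintained at every instant, and its decentralized algorithm DADENCE enforces this for agents in motion. A recent version of CADENCE instead counts the view of an agent only after it has arrived~\cite{gandhi}. It is natural to ask whether the theorem of~\cite{meriaux26} can be strengthened to include agents in transit, perhaps with a larger function of $n$ and $h$. We show that it cannot, and we give tight bounds on what is needed instead.

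The local obstruction that we use is known. Bonnet and Miltzow~\cite[Example~4]{bonnet} observed that points approaching the line through two opposite reflex corners can see a set that no finite collection of nearby points sees. Mondal, Das and Roy~\cite[Proposition~5.3]{mondal} showed that a narrow gap can force arbitrarily many guards if they must stand on one edge; see also~\cite{vaezi}. In these examples the guards are confined by assumption, and one guard in the gap would remove the difficulty. Our agents may go anywhere. We arrange gaps so that each one obstructs the way to another, and monotonicity itself confines the agents. To our knowledge, no lower bound beyond the static art gallery bounds was known for the POCGAGP with walking agents.

Our contributions are threefold, and all concern orthogonal worlds in which views in transit count. First, we give a hole-free world with $12$ corners and a deployment point from which no continuous deployment exists (Theorem~\ref{thm:fork}). With fewer corners one always exists (Theorem~\ref{thm:small}), and with $20$ corners every deployment point can fail (Corollary~\ref{cor:double}). Second, for steps of length at most $\delta$ in integer worlds of side $M$, we show that $\Theta(1+M\ln(1+1/\delta))$ agents are needed in the worst case, for each fixed bound $n\ge12$ on the number of corners. The lower bound $\Omega(M)$ also holds in the grid model of~\cite{meriaux25}. Third, we determine the dependence on $n$ for short steps: the worst-case coefficient of $\ln(1/\delta)$ as $\delta\to0$ is $\Theta(nM)$ for $12\le n\le M$. A walking version of CADENCE attains both tight bounds without knowing the world (Corollary~\ref{cor:tight}).

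\section{Mathematical Background}

We follow the terminology of~\cite{meriaux26}. The segment from $p$ to $q$ is $\overline{pq}$, and its length is $|pq|$.

\begin{definition}[World, Size]
A \textbf{world} $W$ is a closed region bounded by a simple orthogonal polygon, minus the interiors of $h\ge0$ pairwise disjoint such regions, the \textbf{holes}, that lie in its interior. A world has \textbf{size} $M$ if its corners have integer coordinates and it fits in an axis-parallel square of integer side $M$.
\end{definition}

\begin{definition}[Reflex corner, Quadrant, Chord]
A \textbf{reflex corner} is a $270^\circ$ corner. Near a reflex corner $c$, the complement of $W$ coincides with an open \textbf{quadrant} with apex $c$, denoted $Q(c)$. A \textbf{chord} is an inclusion-maximal segment contained in $W$.
\end{definition}

\begin{definition}[Field of view, Visibility graph]
Two points $p,q$ \textbf{see} each other if $\overline{pq}\subseteq W$. The \textbf{field of view} $F(S)$ of a set $S\subseteq W$ consists of the points seen from $S$, and $F(p)=F(\{p\})$. For finite $S$, the \textbf{visibility graph} $G(S)$ joins the points of $S$ that see each other.
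\end{definition}

\begin{remark}\label{rem:standard}
We use two standard facts. The intersection of $F(p)$ with a segment is a finite union of closed segments, some of which may be points. If $W$ is not a rectangle, then its reflex corners together see all of $W$ and their visibility graph is connected (see~\cite[Section~2]{meriaux26} and the references there).
\end{remark}

\section{The POCGAGP with Walking Agents}

A team of $k$ agents starts at a \emph{deployment point} $x_d\in W$. Agent $i$ is at $a_i(t)\in W$ at time $t$, with $a_i(0)=x_d$, and we write $\A_t=\{x_d,a_1(t),\dots,a_k(t)\}$. Agents that are not in use wait at $x_d$, and they may be reused freely. Thus $k$ is the agent budget $N_{\max}$ of~\cite{meriaux26}. We keep the two geometric requirements of the POCGAGP and allow any finite amount of time.

\begin{requirement}[Connectivity]\label{req:conn}
The graph $G(\A_t)$ is connected for every $t$.
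\end{requirement}

\begin{requirement}[Monotone coverage]\label{req:cov}
If $t\le t'$, then $F(\A_t)\subseteq F(\A_{t'})$.
\end{requirement}

\begin{definition}[Deployment]
A \textbf{deployment} is a motion that satisfies both requirements and ends at a time $T$ with $F(\A_T)=W$. In a \textbf{continuous deployment}, time ranges over $[0,T]$ and each $a_i$ is continuous. In a \textbf{$\delta$-deployment}, time ranges over $\{0,\dots,T\}$ and consecutive positions of each agent are at most $\delta$ apart. The least number of agents in a $\delta$-deployment is denoted $N(W,x_d,\delta)$.
\end{definition}

\begin{remark}\label{rem:sample}
By uniform continuity, a continuous deployment can be sampled to give a $\delta$-deployment with the same agents for every $\delta>0$. Hence no continuous deployment exists if $N(W,x_d,\delta)$ is unbounded as $\delta\to0$.
\end{remark}

The definition allows the motion to be planned with full knowledge of $W$, and it even allows a step to cross a wall. This only strengthens our lower bounds, which also make no use of Requirement~\ref{req:conn}. Our algorithm takes neither liberty: it uses only what the agents have seen, and each of its steps follows a segment in the part of $W$ already covered. As in CADENCE, the agents recognize the reflex corners that they see. We also let the algorithm remember its own moves.

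\section{Lower Bounds}

\subsection{The Fork}

\begin{definition}[Fork]
For an integer $m\ge1$, the \textbf{fork} $Y_m$ is the union of the \textbf{handle} $[-m,m]\times[-2m,0]$, the \textbf{bar} $[-2m-1,2m+1]\times[0,1]$, the \textbf{prong} $[m+1,2m+1]\times[0,2m+2]$, and the mirror image of this prong in the $y$-axis.
\end{definition}

The fork is shown in Figure~\ref{fig:worlds}a. It has $12$ corners, no holes, and size $4m+2$, so CADENCE covers it with at most four agents.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.33]
\fill[black!4] (-3,-6)--(3,-6)--(3,0)--(7,0)--(7,8)--(4,8)--(4,1)--(-4,1)--(-4,8)--(-7,8)--(-7,0)--(-3,0)--cycle;
\fill[blue!13] (-3,-6) rectangle (3,-1.5);
\fill[orange!60] (-2,-2)--(7,1.6)--(7,2.5)--cycle;
\draw[dashed,red] (-3,-6)--(7,4);
\draw[dashed,red] (3,-6)--(-7,4);
\draw[thick] (-3,-6)--(3,-6)--(3,0)--(7,0)--(7,8)--(4,8)--(4,1)--(-4,1)--(-4,8)--(-7,8)--(-7,0)--(-3,0)--cycle;
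\fill (3,0) circle (5pt) node[below right]{\scriptsize $u$};
\fill (4,1) circle (5pt) node[above left]{\scriptsize $v$};
\fill (-2,-2) circle (5pt) node[below]{\scriptsize $p$};
\fill (0,-4.5) circle (5pt) node[below]{\scriptsize $x_d$};
\node at (2.1,-3) {\scriptsize $K$};
\node[right] at (7,2) {\scriptsize $z(s)$};
\node at (0,-7.4) {(a)};
\end{tikzpicture}\hspace{6mm}
\begin{tikzpicture}[scale=0.16]
\filldraw[fill=black!4,thick] (0,0)--(18,0)--(18,3)--(19,3)--(19,2)--(29,2)--(29,3)--(20,3)--(20,4)--(18,4)--(18,6)--(19,6)--(19,5)--(29,5)--(29,6)--(20,6)--(20,7)--(18,7)--(18,18)--(7,18)--(7,20)--(6,20)--(6,29)--(5,29)--(5,19)--(6,19)--(6,18)--(4,18)--(4,20)--(3,20)--(3,29)--(2,29)--(2,19)--(3,19)--(3,18)--(0,18)--cycle;
\fill[blue!13] (0.1,0.1) rectangle (9,9);
\foreach \k in {3,6}{\draw[dashed,red] (0,\k)--(20,\k); \draw[dashed,red] (\k,0)--(\k,20);}
\fill (0,0) circle (10pt) node[left]{\scriptsize $x_d$};
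\node at (7.6,7.6) {\scriptsize $K$};
\node at (13,-2.9) {(b)};
\end{tikzpicture}
\caption{(a) The fork $Y_3$ and the beam from $p$ into the right prong. (b) The world of Theorem~\ref{thm:comb} for $m=9$ and $j=2$. Beams become arbitrarily thin near the dashed lines.}
\label{fig:worlds}
\end{figure}

\begin{theorem}\label{thm:fork}
Let $x_d$ be any point $(x,y)$ of the handle with $y+|x|\le-m$. For $0<\delta\le m/4$,
\[
N(Y_m,x_d,\delta)\ \ge\ \frac m6\,\ln\Big(1+\frac1{4\delta}\Big).
\]
In particular, $Y_m$ has no continuous deployment from $x_d$.
\end{theorem}

The proof uses two lemmas. The first examines the last moment before the team leaves a region. The second counts the beams needed to cover what a moving beam has swept.

\begin{lemma}\label{lem:trap}
Let $x_d\in K\subseteq W$ with $F(K)\ne W$, and suppose that there is a $\delta$-deployment with $k$ agents. Then there are a set $A\subseteq K$ of at most $k$ points and a sequence $x_d=q_0,q_1,\dots,q_r$ in $K$ such that consecutive terms are at most $\delta$ apart, $q_r$ is within $\delta$ of $W\setminus K$, and $F(q_i)\subseteq F(A\cup\{x_d\})$ for all $i$.
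\end{lemma}

\begin{proof}
Since $F(K)\ne W$, some agent leaves $K$. Let $r+1$ be the first time this happens. Let $q_0,\dots,q_r$ be the earlier positions of that agent, and let $A$ be the positions of all agents at time $r$. The inclusion is Requirement~\ref{req:cov}.
\end{proof}

\begin{lemma}\label{lem:sweep}
Let $m,\delta,b>0$, and let $s_0,\dots,s_r$ be real numbers with $s_0\le0$, $s_r\ge b$ and $s_{i+1}\le s_i+3\delta$. Suppose that the positive terms are covered by $k$ intervals $[\alpha,\beta]$, each with $0<\alpha\le\beta\le e^{3/m}\alpha$. Then $k\ge\frac m6\ln\big(1+\frac b{m\delta}\big)$.
\end{lemma}

\begin{proof}
For $s\in(0,b]$, the first term that is at least $s$ is positive and less than $s+3\delta$. So the $k$ intervals $[\max(0,\alpha-3\delta),\beta]$ cover $(0,b]$. Consider the measure with density $m/(s+m\delta)$. This density is at most $1/\delta$ and at most $m/s$, so each of these intervals has measure at most $3+m\ln(\beta/\alpha)\le6$. The measure of $(0,b]$ is $m\ln(1+b/(m\delta))$.
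\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fork}]
Let $K=[-m,m]\times[-2m,-m/2]$. No point of $K$ sees the corner $(m+1,2m+2)$, so Lemma~\ref{lem:trap} gives a set $A$ and a sequence $q_0,\dots,q_r$. After reflecting in the $y$-axis if necessary, we may assume that $q_r$ has abscissa at most $0$.

For $0<s\le m$, let $z(s)=(2m+1,m+1-s)$, a point on the right wall. For $p=(x,y)\in K$, put
\[
f=y-x+m,\qquad L=m-x.
\]
The segment from $p$ to $z(s)$ rises to the right. It lies in $Y_m$ exactly when it passes on or above $u=(m,0)$ and on or below $v=(m+1,1)$. Its signed heights above $u$ and above $v$ are
\begin{equation}\label{eq:heights}
\frac{(m+1)f-Ls}{L+m+1}\qquad\text{and}\qquad\frac{mf-(L+1)s}{L+m+1}.
\end{equation}
If $f\le0$, the first height is negative, because $f=L=0$ would mean $p=u$. In particular, $x_d$ sees no $z(s)$. If $f>0$, then $L=f-y\ge m/2$, and $p$ sees $z(s)$ exactly when
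\begin{equation}\label{eq:beam}
\frac{mf}{L+1}\ \le\ s\ \le\ \frac{(m+1)f}{L}.
\end{equation}
The ratio of these two bounds is $(1+1/m)(1+1/L)\le e^{3/m}$.

Define $g(p)=mf/L=m(1+y/L)$ if $f>0$, and $g(p)=0$ otherwise. If $g(p)>0$, then $g(p)<m$ and $p$ sees $z(g(p))$, by~\eqref{eq:beam}. Where $f\ge0$ we have $L\ge|y|\ge m/2$, so both partial derivatives of $m(1+y/L)$ are at most $2$ in absolute value. Since $g$ is continuous and $K$ is convex, $g$ is $3$-Lipschitz on $K$.

Let $s_i=g(q_i)$. Then $s_0=0$ and $s_{i+1}\le s_i+3\delta$. At $q_r$ we have $y\ge-3m/4$ and $L\ge m$, so $s_r\ge m/4$. Whenever $s_i>0$, the point $z(s_i)$ is seen from $q_i$ and hence from $A$. So the positive terms are covered by the intervals~\eqref{eq:beam} of the points of $A$. Lemma~\ref{lem:sweep} with $b=m/4$ gives the bound, and Remark~\ref{rem:sample} gives the last statement.
\end{proof}

Choosing the deployment point well does not remove the obstruction in general.

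\begin{corollary}\label{cor:double}
There is a hole-free world with $20$ corners that has no continuous deployment from any point.
\end{corollary}

\begin{proof}
Take the union of $Y_m$ and its mirror image in the line $y=-2m$. By symmetry, assume that $x_d$ lies on or below this line. A segment from such a point to the upper prongs crosses the bottom side of $K$, where $f\le0$. So such points see neither $(m+1,2m+2)$ nor any $z(s)$. For $\delta\le m/4$, apply Lemma~\ref{lem:trap} to the part of the world with $y\le-m/2$, and discard the terms before the last $q_i$ with $y\le-2m$. The remaining terms lie in $[-m,m]\times[-3m,-m/2]$, where $g$, extended by zero, is still $3$-Lipschitz. The rest of the proof of Theorem~\ref{thm:fork} is unchanged.
\end{proof}

\subsection{Worlds with Many Corners}

Chaining forks does not multiply the bound, since the agents used in one fork can be reused in the next. We instead make the team sweep many gaps before it can reach any of them.

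\begin{theorem}\label{thm:comb}
Let $j\ge1$ and $m\ge3j+3$ be integers. There are a hole-free world $W$ of size $3m+2$ with $16j+4$ corners and a point $x_d\in W$ such that, for $0<\delta\le1/12$,
\[
N(W,x_d,\delta)\ \ge\ \frac{jm}6\,\ln\Big(1+\frac1{4m\delta}\Big).
\]
\end{theorem}

\begin{proof}
Start from the room $[0,2m]^2$. For each $c\in\{3,6,\dots,3j\}$, attach the mouth $[2m,2m+2]\times[c,c+1]$ and the chamber $[2m+1,3m+2]\times[c-1,c]$, together with their mirror images in the line $y=x$ (Figure~\ref{fig:worlds}b). A mouth and its chamber add eight corners. Let $x_d=(0,0)$ and $K=[0,m]^2$. No point of $K$ sees $(2m+1,2)$, so Lemma~\ref{lem:trap} applies. By symmetry, we may assume that $q_r$ has ordinate at least $m-\delta$.

Fix $c$, and let $z_c(s)=(3m+2,c-s)$ for $0<s\le1/2$. For $p=(x,y)\in K$, now put $f=y-c$ and $L=2m+1-x$, so that $m<L\le2m+1$. To lie in $W$, the segment from $p$ to $z_c(s)$ must pass on or above $u=(2m+1,c)$ and on or below $v=(2m+2,c)$. This is also sufficient, since its slope is then at most $1/2$ in absolute value and it clears the ceiling of the mouth. Its heights above $u$ and $v$ are again given by~\eqref{eq:heights}. So $p$ sees $z_c(s)$ exactly when~\eqref{eq:beam} holds, and the ratio of the bounds is again at most $e^{3/m}$.

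The function $g_c(p)=mf/L$ has partial derivatives at most $1$ in absolute value on $K$. It is negative at $q_0$, and it exceeds $1/4$ at $q_r$, where $f\ge2$. Stop the sequence $g_c(q_i)$ at its first term that is at least $1/4$. All terms up to that one are at most $1/2$. As before, Lemma~\ref{lem:sweep} with $b=1/4$ shows that at least $\frac m6\ln(1+\frac1{4m\delta})$ points of $A$ see some $z_c(s)$.

By~\eqref{eq:beam}, each such point has $0<f\le(L+1)/(2m)\le2$, that is, $c<y\le c+2$. These strips are disjoint for the $j$ values of $c$, so the counts add up.
\end{proof}

\section{Walking CADENCE}

We now show that both lower bounds are tight. Throughout this section, distinct corners are at least $1$ apart and $W$ has diameter at most $2M$. This holds for worlds of size $M$, and for any world after scaling and a suitable choice of $M$. Rectangles need no agents, so we exclude them.

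\subsection{Views on a Leg}

\begin{definition}[Leg, View]
A \textbf{leg} is a directed segment $\sigma\subseteq W$ with no reflex corner in its interior. A \textbf{view} of $w\in W$ on $\sigma$ is a connected component $I$ of $F(w)\cap\sigma$. It is \textbf{inner} if it contains no endpoint of $\sigma$. We write $I=[a,b]$, with $a$ first along $\sigma$, and we allow $a=b$.
\end{definition}

An agent that walks along $\sigma$ sees $w$ while it crosses a view of $w$. Short views are therefore the expensive ones. The next lemma shows that they occur only near lines through two corners, and that they are long on a logarithmic scale. It is a quantitative one-dimensional relative of the local visibility containment studied in~\cite{bonnet,deshpande}.

\begin{lemma}\label{lem:view}
Let $I=[a,b]$ be an inner view of $w$ on a leg $\sigma$, with $|I|\le1/2$.
\begin{enumerate}
\item The point $w$ is not on the line of $\sigma$. There are distinct reflex corners $u$ and $v$ in the interiors of $\overline{wa}$ and $\overline{wb}$, respectively, such that $Q(u)$ is on the same side of the line $wa$ as the start of $\sigma$, and $Q(v)$ is on the same side of the line $wb$ as the end of $\sigma$.
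\item The line $uv$ meets the line of $\sigma$ in a single point $o$. Either $a=b=o$, or $o\notin I$ and
\begin{equation}\label{eq:log}
\Big|\ln\frac{|oa|}{|ob|}\Big|\ \ge\ \frac{2|uv|}{|wa|}\ \ge\ \frac1M .
\end{equation}
In both cases, every point of $I$ is within $2M|I|$ of $o$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $w$ were on the line of $\sigma$, it would see all of $\sigma$. Call the side of the line $wa$ that contains the start of $\sigma$ the outer side, and suppose that $u$ does not exist. Then no edge of $W$ runs along $\overline{wa}$ with the exterior on the outer side. Indeed, such an edge cannot contain $a$, because $\sigma$ crosses the line at $a$ and $a$ is not a corner. It would therefore end at a corner with the properties of $u$. Moreover, $W$ contains a half-disc centered at $a$ on the side of $\sigma$ facing $w$. So nothing blocks a small rotation of the sight line about $w$ towards the outer side, and $w$ sees the points of $\sigma$ just before $a$. This contradicts the definition of $I$. The same argument gives $v$. If $a\ne b$, then $u$ and $v$ lie on disjoint open segments. If $a=b$, their quadrants are on opposite sides of one line. In both cases $u\ne v$.

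Write $u=w+\alpha(a-w)$ and $v=w+\beta(b-w)$, with $\alpha,\beta\in(0,1)$. From $u-v=(\alpha-\beta)(a-w)+\beta(a-b)$ we get
\[
|\alpha-\beta|\,|wa|\ \ge\ |uv|-\tfrac12\ \ge\ \tfrac12|uv| .
\]
So $\alpha\ne\beta$, and the two lines meet at
\[
o=\frac{(1-\beta)u-(1-\alpha)v}{\alpha-\beta}=\frac{\alpha(1-\beta)a-\beta(1-\alpha)b}{\alpha-\beta}.
\]
If $a=b$, then $o=a$. Otherwise $o\notin I$, and $|oa|/|ob|=\frac{\beta}{1-\beta}\big/\frac{\alpha}{1-\alpha}$. The derivative of $\ln\frac{\alpha}{1-\alpha}$ is at least $4$, which gives~\eqref{eq:log}. By~\eqref{eq:log}, the nearer endpoint of $I$ is within $M|I|$ of $o$, and the last statement follows.
\end{proof}

From now on, every inner view of length at most $1/2$ comes with a choice of such points $u$, $v$ and $o$.

\begin{lemma}\label{lem:chord}
For every leg $\sigma$ there is an $\varepsilon\in(0,1/2]$ such that every inner view on $\sigma$ shorter than $\varepsilon$ has the following properties. The point $o$ lies on $\sigma$. The corners $u$ and $v$ are interior points of a chord $\chi$ through $o$, and they lie on the same side of $o$. The quadrants $Q(u)$ and $Q(v)$ are on opposite sides of the line of $\chi$. Finally, $|wa|\le2|\chi|$.
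\end{lemma}

\begin{proof}
Otherwise, take counterexamples with $|I|\to0$. Pass to a subsequence on which $u$ and $v$, and hence $o$, are constant and $w$ converges to some $w^*$. By Lemma~\ref{lem:view}, $a$ and $b$ converge to $o$, so $o\in\sigma$. The segment $\overline{ow^*}$ contains $u$ and $v$. Since $W$ is closed, it lies in a chord $\chi$. The quadrant $Q(u)$ is, say, to the left of the directed line $au$, and then $Q(v)$ is to the right of the directed line $bv$. Both lines converge to the line of $\chi$, so the two open quadrants are on opposite sides of it. In particular, $\chi$ extends past both corners. Finally, $|wa|\to|w^*o|\le|\chi|$. So all late terms of the subsequence have the stated properties, a contradiction.
\end{proof}

\subsection{The Algorithm}

Like CADENCE, Algorithm~\ref{alg:walk} occupies visible reflex corners one at a time, although it uses all of them rather than only the valid corners of~\cite{meriaux26}. It advances by one step at a time, and applies the de-allocation test of~\cite{meriaux25,meriaux26} to the agent one step behind. On a single leg, this is a stepwise form of greedy interval stabbing, as used for guarding from an edge in~\cite{mondal}.

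\begin{algorithm}[ht]
\caption{Walking CADENCE}\label{alg:walk}
\begin{algorithmic}[1]
\State \textbf{Input:} an unknown world $W$, a point $x_d\in W$, and a step length $\delta$.
\State $S\gets\{x_d\}$
\While{some reflex corner outside $S$ is visible from $S$}
  \State Pick a closest pair of a point $p_0\in S$ and a reflex corner $c\in F(p_0)\setminus S$
  \State Let $p_1,\dots,p_{r-1}$ be the interior points of $\overline{p_0c}$ at distances $\delta,2\delta,\dots$ from $p_0$
  \State $p_r\gets c$
  \For{$i=1,\dots,r$}
    \State Walk an agent from $x_d$ to $p_i$ and leave it there
    \If{$i\ge2$ and removing the agent at $p_{i-1}$ loses no coverage}
      \State Walk that agent back to $x_d$
    \EndIf
  \EndFor
  \State $S\gets S\cup\{c\}$
\EndWhile
\end{algorithmic}
\end{algorithm}

Since a closest pair is chosen, $\overline{p_0c}$ is a leg. We break ties by a fixed rule, so the legs do not depend on $\delta$. We call $p_0,\dots,p_r$ the \emph{stops} of the leg. Agents travel only between consecutive stops.

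The stationary agents and $x_d$ always see everything that is visible from the stops reached so far. A traveling agent therefore adds nothing to the coverage until it reaches a new stop, and Requirement~\ref{req:cov} holds. Each agent sees the first stop of its leg, and $G(S)$ is connected, so Requirement~\ref{req:conn} holds. By Remark~\ref{rem:standard}, the algorithm ends after at most $n$ legs with all reflex corners in $S$, and then $W$ is covered.

\begin{theorem}\label{thm:upper}
In a world of size $M$ with $n$ corners and any number of holes, the number of agents used by Walking CADENCE is
\begin{enumerate}
\item $O\big(n+n^3M\ln(1+1/\delta)\big)$ for every $\delta>0$, and
\item at most $C\,n(M+n)\ln(1/\delta)+C'$ for every $\delta\le1$, where $C$ is an absolute constant and $C'$ depends only on $W$ and $x_d$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
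Call an interior stop \emph{kept} if its agent is not sent back. The number of agents is at most $n+2$ plus the number of kept stops.

For each kept stop $p$ of a leg $\sigma$, choose a \emph{witness} $w$ that would have been lost by removing its agent. The witness is not seen from the next stop, from the start of $\sigma$, or from an earlier kept stop of $\sigma$. It is also not seen from any stop of an earlier leg, because all that those stops see is covered by $x_d$ and by agents that never move again. The \emph{view of $p$} will mean the view of $w$ on $\sigma$ that contains $p$. It is inner and contains no other kept stop of $\sigma$. This gives two properties of the views of the kept stops of one leg:
\begin{itemize}
\item[(A)] No point lies in more than two of them.
\item[(B)] At most $\ell/\delta+3$ of them meet a given segment of length $\ell$ on the line of the leg.
\end{itemize}

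\noindent\textbf{Part 1.} If $\delta\ge1$, each leg has at most $2M/\delta=O(M\ln(1+1/\delta))$ interior stops. Now let $\delta<1$ and fix a leg. By (A), at most $8M$ of its views are longer than $1/2$. Group the others by their point $o$, which takes at most $n^2$ values. In one group, at most $2M+3$ views come within $M\delta$ of $o$, by (B). By Lemma~\ref{lem:view}, the rest lie at distances between $M\delta$ and $M$ from $o$. On a logarithmic scale, they have length at least $1/M$ and lie in two ranges of length $\ln(1/\delta)$, one on each side of $o$. By (A), there are at most $4M\ln(1/\delta)$ of them. Summing over groups and legs proves the first bound.

\smallskip
\noindent\textbf{Part 2.} We write $O_*$ for bounds whose constants may depend on $W$ and $x_d$, but not on $\delta$. On the line of each leg $\sigma$, \emph{mark} its crossings with the other lines through two reflex corners, and the endpoints of the components of $F(u)\cap\sigma$ for all reflex corners $u$. Choose $\eta>0$ so that, for each leg, distinct marked points are more than $2\eta$ apart. Choose $\varepsilon<\eta/(2M)$ so that Lemma~\ref{lem:chord} holds on every leg. Claim~2 will impose one more upper bound on $\varepsilon$, also independent of $\delta$. By Part~1, we may assume that $\delta<\varepsilon$.

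By (A), only $O_*(1)$ kept stops have a view of length at least $\varepsilon$. Only $O_*(1)$ have a view of length $0$, since such a view is a marked point. To each remaining view we give a \emph{type}, consisting of the corner $u$, the ray from $u$ through $o$, and the side of the line $uo$ that contains $a$. The type determines the chord $\chi$ of Lemma~\ref{lem:chord}, and each pair $(u,\chi)$ arises from at most four types. Let $\lambda(u,\chi)$ be the distance from $u$ to the nearest other corner in the interior of $\chi$.

\medskip
\noindent\textbf{Claim 1.} \emph{One leg has at most $2\frac{|\chi|}{\lambda(u,\chi)}\ln(M/\delta)+4$ views of a given type.}

\begin{proof}[Proof of Claim 1]
These views share the point $o$ and lie on one side of it. By (B), at most four come within $\delta$ of $o$. The others lie at distances between $\delta$ and $M$ from $o$. By~\eqref{eq:log} and Lemma~\ref{lem:chord}, each has logarithmic length at least $\lambda(u,\chi)/|\chi|$. Now apply (A).
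\end{proof}

\noindent\textbf{Claim 2.} \emph{A type occurs only $O_*(1)$ times outside the first leg on which it occurs.}

\begin{proof}[Proof of Claim 2]
Let $\sigma$ be that first leg, with a view $[a,b]$ of the given type and its point $o$. The point $a$ sees $u$, and $0<|oa|<\eta$. No marked point other than $o$ is within $2\eta$ of $o$. So $F(u)\cap\sigma$ contains the whole segment of length $2\eta$ that starts at $o$ and passes through $a$.

Consider a view $[a',b']$ of the same type on a later leg $\sigma'$, with witness $w'$ and point $o'$. The points $o$ and $o'$ lie on the same ray from $u$, and $u$ is on the line of neither leg. Hence projection along rays from $u$ maps a neighborhood of $o'$ on the line of $\sigma'$ to a neighborhood of $o$ on the line of $\sigma$, and this map is bi-Lipschitz. There are finitely many such maps, and $|o'a'|\le2M\varepsilon$. So, if $\varepsilon$ is small enough, the ray $ua'$ meets the line of $\sigma$ at a point $q$ with $|oq|<\eta$ and $|o'a'|=O_*(|oq|)$.

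Since the types agree, $q$ is on the same side of $o$ as $a$. Thus $q$ lies on $\sigma$ and sees $u$. As $u$ sees $w'$ and lies on $\overline{qw'}$, the point $q$ sees $w'$. But no stop of $\sigma$ sees $w'$, so the view of $w'$ on $\sigma$ that contains $q$ is inner and shorter than $\delta$. By Lemma~\ref{lem:view}, $q$ is within $2M\delta<\eta$ of a marked point, and this point can only be $o$. Therefore $|o'a'|=O_*(\delta)$. The type and the leg $\sigma'$ determine $o'$, so by (B) there are $O_*(1)$ such views on $\sigma'$.
\end{proof}

By the two claims, the number of kept stops is at most $8\Lambda\ln(1/\delta)+O_*(1)$, where $\Lambda$ is the sum bounded in Lemma~\ref{lem:pack} below. This proves the second bound.
\end{proof}

\begin{lemma}\label{lem:pack}
In a world of size $M$ with $n$ corners, let $\Lambda=\sum|\chi|/\lambda(u,\chi)$, summed over all chords $\chi$ with at least two corners in their interior and all such corners $u$ of $\chi$. Then $\Lambda\le48\pi nM+6n^2$.
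\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Call two corners $u,v$ \emph{adjacent} if they are consecutive among the corners in the interior of some chord $\chi$. Such corners are reflex. Let $r(u,v)$ be the distance from $u$ to the end of $\chi$ beyond $v$, so that $|\chi|\le r(u,v)+r(v,u)$. Each term of $\Lambda$ equals $|\chi|/|uv|$ for its own ordered adjacent pair $(u,v)$. Hence
\[
\Lambda\ \le\ 2\sum_u\ \sum_{v\text{ adjacent to }u}\frac{r(u,v)}{|uv|}.
\]

Fix $u$. The corners $v$ adjacent to $u$ lie in distinct directions from $u$. Since all corners are integral, the open unit square of $Q(v)$ at $v$ is disjoint from $W$. This square lies on one side of the line $uv$. So its vertex $v'$ opposite to $v$ is at distance at least $1$ from that line, while $|uv'|<3|uv|$. The angle $vuv'$ therefore measures at least $1/(3|uv|)$, and every ray from $u$ strictly inside it leaves $W$ at a distance less than $3|uv|$.

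For $t>0$, let $V_t$ be the set of corners $v$ adjacent to $u$ with $3|uv|\le t\le r(u,v)$. The ray towards a member of $V_t$ stays in $W$ for a length at least $t$, so it is not strictly inside the angle of another member. Hence the open angles of the members of $V_t$ that extend clockwise from their rays are disjoint, and so are those that extend counterclockwise. This gives $\sum_{v\in V_t}1/|uv|\le12\pi$. Integrating over $0<t\le2M$, we obtain
\[
\sum_{v\text{ adjacent to }u}\frac{r(u,v)-3|uv|}{|uv|}\ \le\ 24\pi M .
\]
So each inner sum in the bound on $\Lambda$ is at most $24\pi M+3n$.
\end{proof}

\begin{corollary}\label{cor:tight}
Consider all worlds $W$ of size $M$ with at most $n$ corners, and all points $x_d\in W$.
\begin{enumerate}
\item For fixed $n\ge12$, the largest value of $N(W,x_d,\delta)$ is $\Theta(1+M\ln(1+1/\delta))$, uniformly in $M\ge6$ and $\delta>0$.
\item For $12\le n\le M$, with absolute constants,
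\[
\sup_{W,\,x_d}\ \limsup_{\delta\to0}\ \frac{N(W,x_d,\delta)}{\ln(1/\delta)}\ =\ \Theta(nM).
\]
\end{enumerate}
Hole-free worlds attain the lower bounds, and Walking CADENCE attains the upper bounds.
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. For the first lower bound, use Theorem~\ref{thm:fork} with $m=\lfloor(M-2)/4\rfloor$ and the inequality $\ln(1+\frac1{4\delta})\ge\frac14\ln(1+\frac1\delta)$. The fork also needs at least one agent, which settles the range $\delta>m/4$. For the second lower bound, use the same fork if $n<20$. Otherwise, use Theorem~\ref{thm:comb} with $j=\lfloor(n-4)/16\rfloor$ and $m=\lfloor(M-2)/3\rfloor$, which satisfy $m\ge3j+3$.
\end{proof}

\subsection{Worlds with Fewer than Twelve Corners}

The same description of short views shows that the fork has as few corners as possible.

\begin{theorem}\label{thm:small}
Every world with fewer than $12$ corners has a continuous deployment from every point.
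\end{theorem}

\begin{proof}
The team moves as one group along finitely many legs, and leaves agents behind as it goes. Let $P$ consist of $x_d$ and the positions of the agents left so far. Call a leg $\sigma$ that starts in $P$ \emph{safe} if, for some $\varepsilon>0$, all inner views on $\sigma$ of points outside $F(P)$ have length at least $\varepsilon$.

The group walks a safe leg by leaving agents at spacing less than $\varepsilon$, including one at the end. Every view of a point $w\notin F(P)$ then receives an agent before the group exits it, so coverage is monotone. Every agent sees the start of its leg, so the network stays connected. Afterwards everything visible from the leg is covered, and the leg can be retraced freely. By Remark~\ref{rem:standard}, it suffices to reach all reflex corners by safe legs.

Suppose that $\sigma$ is not safe. Take inner views of points outside $F(P)$ whose lengths tend to $0$ and which share the same $u$ and $v$. These corners are not in $P$, since they see $w$. They have the following properties:
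\begin{itemize}
\item[(i)] The quadrants $Q(u)$ and $Q(v)$ are disjoint.
\item[(ii)] Neither corner is on the line of $\sigma$, and the line $uv$ meets $\sigma$ outside $\overline{uv}$.
\item[(iii)] Some interior point of $\sigma$ sees both corners.
\end{itemize}
The first two follow from Lemmas~\ref{lem:view} and~\ref{lem:chord}. The third is immediate if one of the views is a point. Otherwise, along a subsequence, points $a\in F(u)$ and $b\in F(v)$ approach $o$ from the same side. By Remark~\ref{rem:standard}, all points on that side close enough to $o$ then see both corners.

A world with fewer than $12$ corners has at most $10$ corners and at most one hole, which leaves two cases.

\smallskip
\noindent\textbf{Case 1:} \underline{$h=1$}. The hole is a rectangle or an L-shape. For any two reflex corners on it, either the quadrant of one contains the interior of the hole, or the two quadrants are translates of each other. Either way the quadrants meet. The outer boundary has at most one reflex corner. If it has none, every leg is safe by (i). If it has one, say $c$, then every pair $u,v$ as above includes $c$. Follow a polygonal path, split into legs, up to its first point that sees $c$. These legs are safe by (iii). Then walk straight to $c$, along legs that are safe by (ii). Now $c\in P$, so all further legs are safe.

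\smallskip
\noindent\textbf{Case 2:} \underline{$h=0$}. There are at most three reflex corners. If at most two are outside $P$, then every leg that ends at one of them is safe by (ii), and we finish by choosing legs as in Algorithm~\ref{alg:walk}. So assume that there are three and that $x_d$ is not one of them. We need to reach just one.

Walk from $x_d$ towards a nearest visible reflex corner, and halt on reaching it or at the first point $p$ that sees all three. By (ii) and (iii), this walk is safe. Suppose that it halts at a point $p$ that is not a reflex corner. If the three corners are not collinear, one of the barycentric coordinates of $p$ is positive. That is, for one corner $c$, the segment $\overline{pc}$ misses the line through the other two, and we walk to $c$. If they are collinear, we walk to the nearest one when $p$ is on their line, and to the middle one otherwise. Each of these legs is safe by (ii).
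\end{proof}

\section{Grid Worlds}

In the grid model of~\cite{meriaux25}, agents stand at the centers of unit cells and move one cell at a time. Two cells see each other if the center of either one sees some point of the other, and Requirement~\ref{req:cov} applies to the set of visible cells. This coarser notion of visibility does not rescue the bound.

\begin{proposition}
Let $x_d$ be a cell center as in Theorem~\ref{thm:fork}. In the grid model, with views in transit counted, every deployment in $Y_m$ from $x_d$ uses $\Omega(m)$ agents.
\end{proposition}

\begin{proof}
Let $m$ be large, and keep the notation of the proof of Theorem~\ref{thm:fork}. A sight line from the handle to the right prong crosses the unit square between $u$ and $v$ from left to right, so its slope is at most $1$. Hence no cell centered in $K$ sees the top-left cell of that prong, and the proof of Lemma~\ref{lem:trap} applies with $\delta=1$. The values $s_i=g(q_i)$ go from $0$ to at least $m/4$ in steps of at most $3$. So the points $z(s_i)$ with $s_i>0$ lie in $\Omega(m)$ different cells along the right wall, and $A\cup\{x_d\}$ sees all of these cells.

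Suppose that the cell centered at $p\in K$ sees a cell containing $z(s)$. Then the segment from $p$ to $z(s)$ passes within distance $3$ of $u$. Its slope is between $0$ and $3$, so the first height in~\eqref{eq:heights} is bounded in absolute value, and $|(m+1)f-Ls|=O(m)$. It follows that $f\ge-O(1)$, then that $L=f-y\ge m/2-O(1)$, and finally that $s=(m+1)f/L+O(1)$. So each point of $A\cup\{x_d\}$ sees only $O(1)$ of these cells.
\end{proof}

\section{Conclusion}

The guarantee of CADENCE depends on disregarding what agents see in transit. If those views must stay covered, twelve corners can make continuous deployment impossible, and fewer cannot. With steps of length $\delta$ in worlds of size $M$, the worst-case number of agents is $\Theta(1+M\ln(1+1/\delta))$ for fixed $n\ge12$. For $12\le n\le M$, the worst-case coefficient of $\ln(1/\delta)$ as $\delta\to0$ is $\Theta(nM)$. Knowing the world changes neither order of growth. We leave open the exact dependence on $n$ for unit steps, where Walking CADENCE uses $O(nM)$ agents, and a characterization of the pairs $(W,x_d)$ that admit a continuous deployment.

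\begin{thebibliography}{99}

\bibitem{augustine}
Augustine, J., Ramachandran, S.: Brief announcement: Cooperative guarding in polygons with holes. In: Symposium on Algorithmic Foundations of Dynamic Networks (SAND), LIPIcs, Article 21 (2022)

\bibitem{bonnet}
Bonnet, \'E., Miltzow, T.: An approximation algorithm for the art gallery problem. arXiv:1607.05527 (2016)

\bibitem{deshpande}
Deshpande, A., Kim, T., Demaine, E.D., Sarma, S.E.: A pseudopolynomial time $O(\log n)$-approximation algorithm for art gallery problems. In: Workshop on Algorithms and Data Structures (WADS) (2007)

\bibitem{gandhi}
Gandhi, H., Meriaux, E., Lor\'{\i}a, A.: Adaptive coverage algorithms for mobile ad hoc networks in dynamic worlds. arXiv:2610.41936 (2026)

\bibitem{hernandez}
Hern\'andez-Pe\~nalver, G.: Controlling guards. In: Canadian Conference on Computational Geometry (1994)

\bibitem{meriaux26}
Meriaux, E., Langevin, L.-R., Wen, S., Ndiaye, N., Dudek, G., Lor\'{\i}a, A.: On the control of mobile ad-hoc agent deployments in partially observed space. arXiv:2609.23060 (2026)

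\bibitem{meriaux25}
Meriaux, E., Wen, S., Langevin, L.-R., Precup, D., Lor\'{\i}a, A., Dudek, G.: On mobile ad hoc networks for coverage of partially observable worlds. arXiv:2512.09495 (2025)

\bibitem{mondal}
Mondal, S., Das, U., Roy, S.: Perfectly guarding straits: Exact algorithms for guarding weak visibility polygons from their base. arXiv:2609.15510 (2026)

\bibitem{obermeyer}
Obermeyer, K.J., Ganguli, A., Bullo, F.: Multi-agent deployment for visibility coverage in polygonal environments with holes. arXiv:1008.4990 (2010)

\bibitem{pinciu}
Pinciu, V.: Connected guards in orthogonal art galleries. In: International Conference on Computational Science and Its Applications, LNCS, vol.~2669. Springer (2003)

\bibitem{vaezi}
Vaezi, A.: Finite guarding of weakly visible segments via line aspect ratio in simple polygons. arXiv:2506.20508 (2025)

\end{thebibliography}

\end{document}
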